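# SHARP RATES FOR ACCELERATED STOCHASTIC GRADIENT METHODS: FROM UNBIASED TO BIASED GRADIENTS

Claude

*Autonomous unpublished manuscript*

**Abstract.** Laborde and Oberman [LO19] proved convergence rates for Nesterov's method when the gradient errors either have mean zero or decay quickly. We treat errors with a persistent bias $\delta$ and variance $\sigma^2$. The bias creates an error floor, and we determine the optimal speed of convergence to this floor, including the leading constant. For convex functions the excess over the floor is of order $1/N$, rather than $1/\sqrt N$. For strongly convex functions it is asymptotic to an explicit multiple of $\sigma^2/(\mu N)$. When $\sigma=0$ we find the optimal linear rate at every condition number. The upper bounds come from one accelerated method and one Lyapunov function. The lower bounds apply to all randomized gradient methods.

## 1. Introduction

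In [LO19], Laborde and Oberman used a first order system of ODEs and its Lyapunov functions to study Nesterov's method with the perturbed gradient
$$\tilde\nabla f(y_k)=\nabla f(y_k)+e_k .$$
Their main results, Propositions 5.19 and 6.16, assume centered errors of variance $\sigma^2$. They bound the expected gap of the last iterate by $O(k^{-a})$, for any $a<1/2$, in the convex case, and by $O(\sigma^2/(\mu k))$ in the strongly convex case. Biased errors are treated separately, under summability conditions which force them to vanish.

We remove the zero mean assumption without asking for any decay. Let $\mathcal F_k$ be the past of the method and of the oracle, including the query $y_k$. We only assume
$$b_k:=\mathbb E[e_k\mid\mathcal F_k],\qquad |b_k|\le\delta,\qquad \mathbb E\big[|e_k-b_k|^2\mid\mathcal F_k\big]\le\sigma^2. \tag{1}$$
When $\delta>0$, no method can guarantee a gap below a positive floor $\Phi$. A bound containing a constant multiple of $\Phi$ does not tell how fast the best possible accuracy is approached. Figure 1 answers this question.

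| Case | Floor $\Phi$ | Optimal excess $\mathbb E f(x_N)-f^*-\Phi$ | Result |
|---|---|---|---|
| Convex, $\sigma>0$ | $\delta R-\dfrac{\delta^2}{2L}$ | $\sim 2\Big(\sqrt{\dfrac R\delta}-\dfrac1{\sqrt L}\Big)^2\dfrac{\sigma^2}{N}$ | Theorem 5.2 |
| Strongly convex, $\sigma>0$ | $\dfrac{\delta^2}{2\mu}$ | $\sim 2\Big(\dfrac{\omega}{\sin\omega}\Big)^2\dfrac{\sigma^2}{\mu N}$ | Theorem 6.1 |
| Strongly convex, $\sigma=0$ | $\dfrac{\delta^2}{2\mu}$ | $\Big(\dfrac{1-2\eta_*}{1-\eta_*^2}\Big)^{N+o(N)}$ | Theorem 6.3 |

**Figure 1.** Minimax rates after $N$ gradient calls, for fixed $\delta>0$ and $N\to\infty$. Here $R>\delta/L$ bounds the initial distance to a minimizer, $C_f=L/\mu$, $\omega=\arccos C_f^{-1/2}$, and $\eta_*\in(0,\frac12)$ solves $(C_f-1)\eta^2(2-\eta)=1-2\eta$.

**Outline of approach.** We build a Lyapunov function satisfying
$$\mathbb E[E_{k+1}\mid\mathcal F_k]\le(1-h_k)E_k+h_k\frac{|b_k|^2}{2\mu}+O(h_k^2\sigma^2),$$
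where $h_k$ is the time step. Nothing is lost in the coefficient of the bias, and the restriction on $h_k$ allows acceleration. The function contains a smoothing parameter which decreases during the run, so that $E_N$ controls the objective gap. The convex case is handled by the same computation, with $\mu$ as a regularization parameter. For the lower bounds, the bias hides almost all of the unexplored part of the gradient, and the noise transmits the remainder a few coordinates at a time.

**Remark 1.1** (scope of the results). The upper bounds are non-asymptotic and also cover $\delta=0$. In that case they give the optimal orders, including the exponent $1/2$, but these orders are known and we claim no better constant. The new results concern $\delta>0$.

Unlike the schedules of [LO19], ours depend on the budget. Running the method afresh with budgets $1,2,4,\dots$ gives guarantees at every time $k$, with the same floor and a budget of at least $k/4$. The lower bounds use high dimension and errors which depend on the past, as (1) permits.

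### 1.1. Other related work

For unbiased gradients, the optimal orders were reached in [Lan12, GL13, AFGO19]. Exact last iterate bounds for stochastic gradient descent (SGD) and for its proximal version were recently obtained in [GS26, CR26], also without bias.

Accelerated methods with inexact gradients are studied in [dA08, DGN14, CDO18, VGDS21, LD24], and biased stochastic oracles in [Dev11, HPGS16, AS20]. The convex analyses that we know add the contributions of bias and noise, which leaves a term of order $\sigma R/\sqrt N$. In the strongly convex case, the estimate of Ajalloeian and Stich [AS20] for SGD with step $h\le1/L$ gives
$$\mathbb Ef(x_N)-f^*\le\frac{\delta^2}{2\mu}+(1-h\mu)^N(f(x_0)-f^*)+\frac{hL\sigma^2}{2\mu}.$$
This has the correct floor, but it is not accelerated, and after tuning $h$ its noise term carries a factor $C_f$. Trade-offs between speed and robustness for constant parameters are studied in [VL21, Gür23]. To our knowledge, the three rates in Figure 1 are new.

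Several of our tools come from earlier work. The shifted function $H$ and the corrected values $\varphi_k$ below appear in the analysis of optimized and triple momentum methods [KF16, VFL18, TD23]. Moreau envelopes with a decreasing parameter are used for SGD in [GS26]. Our hard functions build on the maximum function of [NY83] and the smooth constructions of [Dro17, DT22]. Random rotations and oracles which reveal coordinates at random are used in [CDHS20, ACD+23].

### 1.2. Notations and organization

A function is $L$-smooth if its gradient is $L$-Lipschitz. For a convex, $\ell$-smooth function $H$ we use [Nes04, Theorem 2.1.5]:
$$\frac1{2\ell}|\nabla H(x)-\nabla H(y)|^2\le H(x)-H(y)-\langle\nabla H(y),x-y\rangle\le\frac\ell2|x-y|^2. \tag{2}$$

The initial point is $0$. A method makes at most $N$ calls to $\tilde\nabla f$ and returns a point. It may be randomized and may know the dimension and all parameters, but it does not see function values. The minimax risk is the infimum over methods of the largest expected gap, over all dimensions, all oracles satisfying (1), and all functions in a class. It is denoted by

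- $\mathcal R^c_N$ for convex, $L$-smooth functions with a minimizer satisfying $|x^*|\le R$;
- $\mathcal R^{sc}_N$ for $\mu$-strongly convex, $L$-smooth functions with $f(0)-f^*\le\Delta$, where $L>\mu$.

Section 2 introduces the ODE and the method. Section 3 contains the Lyapunov analysis, and Section 4 the tools for lower bounds. Sections 5 and 6 apply them to convex and strongly convex functions. One reduction is proved in Appendix A.

## 2. ODE and derivation of the method

### 2.1. A common form for both cases

Set $\theta=1$ in the strongly convex case. In the convex case set $\theta=0$, and let $\mu>0$ be a free parameter. Dividing $f$ and the errors by $\mu$, we assume $\mu=1$ in Sections 2 to 4. Then
$$F=f+\frac{1-\theta}2|\cdot|^2$$
is $1$-strongly convex and $\kappa$-smooth, where $\kappa=\ell+1$ and $\ell=L-\theta$. Let $u$ be its minimizer, and define
$$H(x)=F(x)-F(u)-\tfrac12|x-u|^2,\qquad \Psi(x)=\tfrac12|x-u|^2-\tfrac{1-\theta}2|x|^2 .$$
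The function $H$ is convex, $\ell$-smooth and nonnegative, and $H(u)=0$. Moreover,
$$H+\Psi=f-F(u),\qquad \nabla f(y)=\nabla H(y)+\theta y-u .$$

### 2.2. Continuous time

For times $\tau<0$, let $B=e^\tau$ and consider
$$\dot x=\theta y-x-\nabla f(y)-e,\qquad \dot y=\frac{x-y}{1-B}-(1-\theta)x. \tag{ODE}$$
With $\theta=1$ and $B$ replaced by $0$, this is the strongly convex system of [LO19] without Hessian damping. The factor $1/(1-B)$ strengthens the coupling of the two variables near the end of the run.

**Proposition 2.1.** *Let $t=1/B-1$ and $E=H(y)+\Psi(x)+|x-y|^2/(2t)$. Along (ODE), $\dot E\le-E+\frac12|e|^2$.*

*Proof.* Put $p=(x-y)/t$, $s=\nabla H(y)$, $a=\theta x-u$ and $g=s+a+e$. Then
$$\dot x=-(1-\theta)x-g,\qquad \dot y+y-u=p+a,\qquad \dot p=-g/t,\qquad \dot t=-1-t .$$
By convexity $H(y)\le\langle s,y-u\rangle$. Treating the three terms of $E$ in order,
$$\dot E+E\le\langle s,p+a\rangle+\Big(\tfrac12|a|^2-\langle a,g\rangle\Big)-\Big(\tfrac12|p|^2+\langle p,g\rangle\Big)=\tfrac12|e|^2-\tfrac12|p+g-s|^2 .\qquad\square$$

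### 2.3. Discrete time

We discretize in the variables $(x,p)$, with corrections which account for smoothness.

**Definition 2.2.** Given $0\le B_0<B_1<\dots<B_N=1-1/\kappa$ and real numbers $\gamma_k$, set
$$h_k=1-\frac{B_k}{B_{k+1}},\qquad t_k=\frac1{B_k}-1,\qquad V_k=\theta+\frac1{t_{k+1}} .$$
Starting from $x_0=p_0=0$, iterate
$$\begin{cases}
\bar x_k=(1-(1-\theta)h_k)\,x_k,\\
y_k=\bar x_k-(t_{k+1}-1/\ell)\,p_k,\\
g_k=\tilde\nabla f(y_k)+\theta(x_k-y_k),\\
x_{k+1}=\bar x_k-h_kg_k,\\
p_{k+1}=p_k-(1-\gamma_k)h_kg_k/t_{k+1},
\end{cases}\tag{FE}$$
and return $x_N$.

We have $t_N=1/\ell$ and, whenever $B_k>0$,
$$(1-h_k)t_k=t_{k+1}+h_k. \tag{3}$$
The number $t_0$ will only multiply $p_0=0$. We read these products as zero, so $B_0=0$ is allowed. Under (1), all iterates are square integrable.

## 3. Abstract Lyapunov analysis

### 3.1. Dissipation along the perturbed algorithm

**Definition 3.1.** Let $y_{-1}=0$, $s_k=\nabla H(y_k)$, and
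$$z_k=y_{k-1}-\frac{s_{k-1}}\ell,\qquad \varphi_k=H(y_{k-1})-\frac{|s_{k-1}|^2}{2\ell},\qquad r_k=z_k-x_k+t_kp_k .$$
Given parameters $\eta_k\in(0,1]$, the discrete Lyapunov function is
$$E_k=\varphi_k+\Psi(x_k)+\frac{t_k}2|p_k|^2-\langle p_k,r_k\rangle+\frac{\ell}{2\eta_k}|r_k|^2 .$$

With $m_k=\ell/\eta_{k+1}-1/t_{k+1}\ge0$, completing the square gives
$$E_{k+1}=\varphi_{k+1}+\Psi(x_{k+1})+\frac{|x_{k+1}-z_{k+1}|^2}{2t_{k+1}}+\frac{m_k}2|r_{k+1}|^2. \tag{4}$$

**Lemma 3.2.** *We have $E_0\le(F(0)-F(u))/\eta_0$ and $E_N\ge f(x_N)-F(u)$.*

*Proof.* Since $r_0=-s_{-1}/\ell$,
$$E_0=H(0)+\tfrac12|u|^2+(1/\eta_0-1)\frac{|s_{-1}|^2}{2\ell}.$$
By (2), $|s_{-1}|^2/(2\ell)\le H(0)$, which proves the first claim. The upper bound in (2) reads $H(x_N)\le\varphi_N+\frac\ell2|x_N-z_N|^2$. The second claim follows from (4) and $t_N=1/\ell$. $\square$

**Proposition 3.3.** *Write $h,\gamma,V,m$ for $h_k,\gamma_k,V_k,m_k$, and let*
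$$q_1=h+\frac{2-(1-h)\eta_k-1/\eta_{k+1}}\ell,\qquad q_2=h\Big(1-\frac{1/t_{k+1}+m\gamma}{\ell}\Big),\qquad q_3=h-h^2(V+m\gamma^2).$$
*If $q_1,q_3\ge0$ and $q_2^2\le q_1q_3$, then*
$$\mathbb E[E_{k+1}\mid\mathcal F_k]\le(1-h)E_k+\frac h2|b_k|^2+\frac{h^2}2(V+m\gamma^2)\sigma^2. \tag{5}$$

*Proof.* We omit the index $k$ and mark the index $k+1$ with a prime. We first show that, for every value of the error,
$$E'\le(1-h)E+\tfrac h2|e|^2. \tag{6}$$

Apply the lower bound in (2) with $y=y_k$, first at $x=y_{k-1}$ and then at $x=u$. This gives $\varphi'\le\varphi+\langle s,z'-z\rangle$ and $\varphi'\le\langle s,z'-u\rangle$. Therefore
$$\varphi'-(1-h)\varphi\le\langle s,z'-(1-h)z-hu\rangle. \tag{7}$$
Let $a=\theta x-u$, so that $g=s+a+e$. For both values of $\theta$,
$$\begin{aligned}\Psi(x')-(1-h)\Psi(x)&=\tfrac h2|a|^2-h\langle a,g\rangle+\tfrac{\theta h^2}2|g|^2\\&=\tfrac h2|e|^2-h\langle a,s\rangle-\tfrac h2|s-g|^2+\tfrac{\theta h^2}2|g|^2 .\end{aligned}\tag{8}$$
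Put $w=s-p$. From (FE), $z'=\bar x-t'p-w/\ell$. Using also $z=x-tp+r$ and (3),
$$z'-(1-h)z-h\theta x=hp-\frac w\ell-(1-h)r,$$
$$x'-z'=t'p+\frac w\ell-hg,\qquad r'=\gamma hg-\frac w\ell .$$
Adding (7) and (8), and using (4) for $E'$, we obtain
$$\begin{aligned}E'-(1-h)E-\tfrac h2|e|^2\le{}&\Big\langle p+w,\,hp-\frac w\ell-(1-h)r\Big\rangle-\frac h2|p+w-g|^2+\frac{\theta h^2}2|g|^2\\
&+\frac1{2t'}\Big|t'p+\frac w\ell-hg\Big|^2+\frac m2\Big|\frac w\ell-\gamma hg\Big|^2\\
&-(1-h)\Big(\frac t2|p|^2-\langle p,r\rangle+\frac\ell{2\eta}|r|^2\Big).\end{aligned}$$
The terms linear in $p$ cancel, and the terms in $|p|^2$ cancel by (3). The remaining terms containing $r$ satisfy
$$-(1-h)\Big(\langle w,r\rangle+\frac\ell{2\eta}|r|^2\Big)\le\frac{(1-h)\eta}{2\ell}|w|^2 .$$
Since $1/t'+m=\ell/\eta'$, the right-hand side is thus at most
$$-\tfrac12\big(q_1|w|^2-2q_2\langle w,g\rangle+q_3|g|^2\big)\le0 .$$
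This proves (6).

Now $z'$ and $\varphi'$ are $\mathcal F_k$-measurable. By (4), given $\mathcal F_k$, the quantity $E'$ is a quadratic function of $e$ with Hessian $h^2(V+m\gamma^2)I$. Its conditional mean is therefore at most its value at $e=b_k$ plus $\frac12h^2(V+m\gamma^2)\sigma^2$. Applying (6) at $e=b_k$ gives (5). $\square$

**Corollary 3.4.** *Take $\eta_k=\eta_{k+1}=1$ and $\gamma_k=h_kV_k$, and assume*
$$h_kV_k(1+\ell h_k)\le1. \tag{CFL}$$
*Then*
$$B_{k+1}\mathbb EE_{k+1}\le B_k\mathbb EE_k+(B_{k+1}-B_k)\frac{\delta^2}2+\frac{\sigma^2}2B_{k+1}h_k^2V_k(1+\ell h_k^2V_k). \tag{9}$$

*Proof.* Here $0\le m\le\ell$, and (CFL) says $\ell h\gamma\le1-\gamma$. Hence $q_1\ge h$,
$$q_2=h(1-\gamma)\frac m\ell\in[0,h(1-\gamma)],\qquad q_3\ge h(1-\gamma-\ell h\gamma^2)\ge h(1-\gamma)^2 .$$
So Proposition 3.3 applies. Multiply (5) by $B_{k+1}$ and take expectations. $\square$

### 3.2. Variable time step and bound in expectation

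Define
$$W(b)=\big(b^\theta(1-b)\big)^{-1/2},\qquad \Lambda=\int_0^{1-1/\kappa}W(b)\,db .$$

**Definition 3.5.** Fix a real number $n>0$. Fix $\varepsilon\in(0,1)$ if $\theta=1$, and let $\varepsilon=0$ if $\theta=0$. Generate the schedule backwards from $1-1/\kappa$ by
$$B_k=\max\left\{\varepsilon\Big(1-\frac1\kappa\Big),\ B_{k+1}-\frac1{W(B_{k+1})\big(n/\Lambda+2\sqrt{\kappa/B_{k+1}}\big)}\right\}.$$
Stop when $\varepsilon(1-1/\kappa)$ is reached, and call this value $B_0$. Use $\gamma_k=h_kV_k$.

**Proposition 3.6.** *The number of steps of this schedule satisfies*
$$N\le1+n+\begin{cases}10\sqrt\kappa&\text{if }\theta=0,\\4\sqrt\kappa\,\ln(4/\varepsilon)&\text{if }\theta=1,\end{cases}$$
*and the output of (FE) satisfies*
$$\mathbb Ef(x_N)-F(u)\le\frac{\delta^2}2+\varepsilon\,(F(0)-F(u))+\frac{\Lambda^2\sigma^2}{2(1-1/\kappa)\,n}. \tag{10}$$

*Proof.* Consider one step, and put
$$d=(B_{k+1}-B_k)W(B_{k+1}),\qquad c=d\sqrt{\kappa/B_{k+1}},$$
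$$\Lambda_k=\int_{B_k}^{B_{k+1}}W(b)\,db,\qquad J_k=\int_{B_k}^{B_{k+1}}\frac{W(b)}{\sqrt b}\,db .$$
By construction $nd/\Lambda+2c\le1$, with equality except possibly for the step which reaches $B_0$. In particular $c\le1/2$.

We have $V_k=B_{k+1}W(B_{k+1})^2$ and $W(B_{k+1})^2\le\kappa/B_{k+1}$. Consequently
$$B_{k+1}h_k^2V_k=d^2,\qquad h_kV_k=d\,W(B_{k+1})\le c,\qquad \ell h_k^2V_k\le c^2,$$
and (CFL) holds. For $B_k<b\le B_{k+1}$,
$$\frac{W(B_{k+1})^2}{W(b)^2}\le\frac{1-B_k}{1-B_{k+1}}\le1+d\,W(B_{k+1})\le1+c .$$
It follows that $d\le\sqrt{1+c}\,\Lambda_k$ and $c\le\sqrt{3\kappa/2}\,J_k$.

When $nd/\Lambda+2c=1$, these bounds give
$$\frac{n\Lambda_k}\Lambda\ge\frac{1-2c}{\sqrt{1+c}}\ge1-\frac52c\ge1-3.1\sqrt\kappa\,J_k .$$
Now $\sum\Lambda_k\le\Lambda$. If $\theta=0$, then $\sum J_k\le\int_0^1(b(1-b))^{-1/2}db=\pi$. If $\theta=1$, then
$$\sum J_k\le\ln\frac1\varepsilon+\int_0^1\Big(\frac1{\sqrt{1-b}}-1\Big)\frac{db}b=\ln\frac4\varepsilon .$$
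Summing over the steps proves that the construction stops, with the stated bound on $N$.

Finally, the coefficient of $\sigma^2/2$ in (9) is at most
$$d^2(1+c^2)\le\frac{\Lambda\Lambda_k}n(1-2c)(1+c)^2\le\frac{\Lambda\Lambda_k}n .$$
Sum (9), divide by $B_N$, and use Lemma 3.2. $\square$

## 4. Abstract lower bounds

In this section $\delta>0$. For a set $S$ of coordinates, $\mathbb R^S$ is the space of vectors supported in $S$.

### 4.1. Revealing coordinates

**Definition 4.1.** Let $f$ be defined on $\mathbb R^n$. A random sequence $\emptyset=S_0\subset\dots\subset S_N\subset\{1,\dots,n\}$ is *admissible* for $f$ if the following holds. For each $k<N$ and $y\in\mathbb R^{S_k}$ there is an answer $A_k(y)\in\mathbb R^{S_{k+1}}$, measurable in $(y,S_0,\dots,S_{k+1})$. Given $S_0,\dots,S_k$, the error $A_k(y)-\nabla f(y)$ has mean of norm at most $\delta$ and variance at most $\sigma^2$.

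**Lemma 4.2.** *Let $f$ belong to one of the two classes of Section 1.2, and suppose that $f-\frac\theta2|\cdot|^2$ is Lipschitz. If $(S_k)$ is admissible for $f$, then the minimax risk of that class satisfies*
$$\mathcal R_N\ge\mathbb E\Big[\inf_{\mathbb R^{S_N}}f\Big]-f^* .$$

The proof is given in Appendix A.

### 4.2. An oracle combining bias and noise

Assume $\sigma>0$ and fix $a\in(0,1)$. Let $B:[0,1]\to(0,1]$ be continuous, and let $D:[0,1]\to(0,\infty)$ solve
$$D'=\big(B-\tfrac12\big)D^2. \tag{11}$$
For large $N$, set
$$\varsigma=\frac{a\sigma^2}N,\qquad \Gamma^2=\delta^2+2\varsigma D(0),\qquad M=\lceil\sqrt N\rceil,\qquad n=MN^3,\qquad \xi=\frac\Gamma{\sqrt n}.$$
Split the coordinates into blocks $I_0,\dots,I_{M-1}$ of size $N^3$, and let $\beta_j=B(i/M)$ for $j\in I_i$. Obtain $S_{k+1}$ by adding to $S_k$ a uniformly random subset of
$$T_k=I_{\lfloor kM/N\rfloor}\setminus S_k\qquad\text{of size}\qquad n_k=\Big\lceil\frac{\varsigma D(k/N)^2}{N\xi^2}\Big\rceil .$$
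This is possible because $\xi^2\sum_kn_k=O(1/N)$, whereas $\xi^2|I_i|\sim\delta^2/\sqrt N$. Define
$$\bar g_k=\xi\Big(1+\frac{\sum_{j\in S_k}\beta_j}{n-|S_k|}\Big).$$

The number of selected coordinates in each block is deterministic. Riemann sums give, uniformly in $k\le N$,
$$\xi^2\sum_{j\in S_k}\beta_j^{\,i}=\varsigma\Big(\int_0^{k/N}B^iD^2+o(1)\Big),\qquad i=0,1,2. \tag{12}$$
Expanding the square and using (11) and (12), we find
$$(n-|S_k|)\,\bar g_k^2=\Gamma^2+\xi^2\sum_{j\in S_k}(2\beta_j-1)+O(N^{-2})=\delta^2+2\varsigma\big(D(k/N)+o(1)\big). \tag{13}$$

**Proposition 4.3.** *For $N$ large enough, $(S_k)$ is admissible for every $f$ such that*
$$|\partial_jf(y)|\le\bar g_k\qquad\text{for all }k<N,\ y\in\mathbb R^{S_k},\ j\notin S_k. \tag{14}$$

*Proof.* Let $\Pi_k=|T_k|\bar g_k^2$, so that $\Pi_k\sim\delta^2/\sqrt N$. By (13), there is $\nu_k\in(0,1)$ with
$$(2\nu_k-\nu_k^2)\Pi_k=(n-|S_k|)\bar g_k^2-\delta^2 .$$
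Uniformly in $k$, we have $\nu_k\to0$ and $\nu_k\Pi_k=\varsigma(D(k/N)+o(1))$. Define
$$A_k(y)_j=\begin{cases}\partial_jf(y)&\text{if }j\in S_k,\\[2pt] \nu_k\dfrac{|T_k|}{n_k}\,\partial_jf(y)&\text{if }j\in S_{k+1}\setminus S_k,\\[2pt]0&\text{otherwise.}\end{cases}$$
The mean error is $0$ on $S_k$, $-(1-\nu_k)\partial_jf(y)$ on $T_k$, and $-\partial_jf(y)$ elsewhere. By (14), its squared norm is at most
$$(n-|S_k|)\bar g_k^2-(2\nu_k-\nu_k^2)\Pi_k=\delta^2 .$$
The variance is at most the second moment of the new coordinates. Since $\bar g_k\ge\xi$, this is bounded by
$$\frac{\nu_k^2|T_k|^2\bar g_k^2}{n_k}=\frac{(\nu_k\Pi_k)^2}{n_k\bar g_k^2}\le N\varsigma(1+o(1))=a\sigma^2(1+o(1)),$$
which is less than $\sigma^2$ for large $N$. $\square$

## 5. Accelerated method: convex case

We return to the original units.

**Proposition 5.1.** *Let $f$ be convex and $L$-smooth, with $|x^*|\le R$. Fix $\lambda\in(0,1)$ and $n>0$, and take $\mu=\lambda L/(1-\lambda)$. With the schedule of Definition 3.5, (FE) makes at most $1+n+10/\sqrt\lambda$ calls, and its output $\hat x$ satisfies*
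$$\mathbb Ef(\hat x)-f^*\le\frac{\lambda LR^2}2+\frac{(1-\lambda)\delta^2}{2\lambda L}+\frac{2(1-\sqrt\lambda)^2\sigma^2}{\lambda L\,n}.$$

*Proof.* Here $\kappa=1/\lambda$ and $\Lambda=2(1-\sqrt\lambda)$. In the original units, (10) reads
$$\mathbb Ef(\hat x)\le\min_x\Big(f(x)+\frac\mu2|x|^2\Big)+\frac{\delta^2}{2\mu}+\frac{\Lambda^2\sigma^2}{2\mu(1-\lambda)n}.$$
Since $f(x)\le f^*+\frac L2|x-x^*|^2$, the choice $x=(1-\lambda)x^*$ shows that the minimum is at most $f^*+\lambda LR^2/2$. $\square$

**Theorem 5.2.** *Assume $0<\delta<LR$, and define*
$$\Phi^c=\delta R-\frac{\delta^2}{2L},\qquad K^c=2\Big(\sqrt{\frac R\delta}-\frac1{\sqrt L}\Big)^2,\qquad N_0=1+10\sqrt{\frac{LR}\delta}.$$
*For every $N>N_0$, the method with $\lambda=\delta/(LR)$ and $n=N-N_0$ makes at most $N$ calls and satisfies*
$$\mathbb Ef(\hat x)-f^*\le\Phi^c+\frac{K^c\sigma^2}{N-N_0}.$$
*If $\sigma>0$, both $\Phi^c$ and $K^c$ are optimal:*
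$$\lim_{N\to\infty}N\,(\mathcal R_N^c-\Phi^c)=K^c\sigma^2 .$$

*Proof.* The upper bound is Proposition 5.1. For the lower bound, use the notation of Section 4.2 with
$$B\equiv1,\qquad D(\tau)=\frac{2(1-\sqrt\lambda)}{1-(1-\sqrt\lambda)\tau},$$
which satisfy (11). Let $\mathbf 1$ be the vector of ones, let $x^*=R\mathbf 1/\sqrt n$, and define
$$f(x)=\max\Big\{\langle q,x^*-x\rangle-\frac{|q|^2}{2L}\ :\ q\ge0,\ \sum_jq_j\le n\xi\Big\}.$$
This function is convex, Lipschitz and $L$-smooth, and $-\nabla f(x)$ is the unique maximizer. Also $f\ge0=f(x^*)$.

For $y\in\mathbb R^{S_k}$, symmetry and uniqueness show that the coordinates of the maximizer outside $S_k$ are equal. They are therefore at most $n\xi/(n-|S_k|)=\bar g_k$, so (14) holds.

For $y\in\mathbb R^{S_N}$, choose $q_j=0$ on $S_N$ and $q_j=\bar g_N$ elsewhere. By (13),
$$f(y)\ge\Gamma R-\frac{(n-|S_N|)\bar g_N^2}{2L}=\Phi^c+\varsigma\Big(\frac R\delta D(0)-\frac{D(1)}L+o(1)\Big).$$
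Since $R/\delta=1/(\lambda L)$, the expression in parentheses tends to $2(1-\sqrt\lambda)^2/(\lambda L)=K^c$. Proposition 4.3 and Lemma 4.2 give $\liminf N(\mathcal R^c_N-\Phi^c)\ge aK^c\sigma^2$. Let $a\to1$. $\square$

The next bound is uniform in $\delta$. It shows the passage from the rate $1/\sqrt N$ to the rate $1/N$, around $N=\sigma^2/\delta^2$.

**Corollary 5.3.** *For all $\delta,\sigma\ge0$ and $N\ge1$,*
$$\mathcal R^c_N\le R\sqrt{\delta^2+\frac{8\sigma^2}N}+\frac{242\,LR^2}{N^2}.$$

*Proof.* Let $\bar\delta^2=\delta^2+8\sigma^2/N$ and $\lambda=\bar\delta/(LR)+(22/N)^2$. If $\lambda\ge1$, return $0$, whose gap is at most $\lambda LR^2/2$. Otherwise $1+10/\sqrt\lambda\le N/2$, and Proposition 5.1 with $n=N/2$ gives the bound $\lambda LR^2/2+\bar\delta^2/(2\lambda L)$. In both cases the claim follows. $\square$

## 6. Accelerated method: strongly convex case

### 6.1. Biased stochastic gradients

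Let $\omega=\arccos C_f^{-1/2}$, and define
$$\Phi^{sc}=\frac{\delta^2}{2\mu},\qquad K^{sc}=\frac2\mu\Big(\frac\omega{\sin\omega}\Big)^2,\qquad N_\varepsilon=1+4\sqrt{C_f}\,\ln\frac4\varepsilon .$$

**Theorem 6.1.** *Let $f$ be $\mu$-strongly convex and $L$-smooth. For $\varepsilon\in(0,1)$ and $N>N_\varepsilon$, the method with $n=N-N_\varepsilon$ makes at most $N$ calls and satisfies*
$$\mathbb Ef(\hat x)-f^*\le\Phi^{sc}+\varepsilon\,(f(0)-f^*)+\frac{K^{sc}\sigma^2}{N-N_\varepsilon}. \tag{15}$$
*If $\delta,\sigma>0$ and $\Delta>\Phi^{sc}$, then*
$$\lim_{N\to\infty}N\,(\mathcal R_N^{sc}-\Phi^{sc})=K^{sc}\sigma^2 .$$

*Proof.* Take $\mu=1$. We have $1-1/\kappa=\sin^2\omega$ and $\Lambda=2\omega$, so (15) is Proposition 3.6. The choice $\varepsilon=N^{-2}$ gives the upper bound on the limit.

For the lower bound, fix $\phi_0\in(0,\omega)$. Put $\omega_0=\omega-\phi_0$ and $\phi(\tau)=\phi_0+\omega_0\tau$, and use Section 4.2 with
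$$B=\sin^2\phi,\qquad D=\frac{4\omega_0}{\sin2\phi}.$$
Then $(1/D)'=\frac12\cos2\phi=\frac12-B$, which is (11). Define
$$f(x)=\frac12|x-\xi\mathbf 1|^2+\max\Big\{\langle s,x\rangle-\frac{|s|^2}{2\ell}\ :\ s_j\le\xi\beta_j\text{ for all }j,\ \sum_js_j=0\Big\}.$$
The constraint set is compact and contains $0$. So the maximum is convex, Lipschitz, $\ell$-smooth and nonnegative, and it vanishes on the multiples of $\mathbf 1$. Thus $f^*=0$, and $f(0)=\Gamma^2/2\le\Delta$ for large $N$.

We check (14). At $y\in\mathbb R^{S_k}$ the maximizer is $s_j=\min(\xi\beta_j,\ell y_j-\alpha)$ for some multiplier $\alpha\in\mathbb R$. For $j\notin S_k$ we have $\partial_jf(y)=s_j-\xi$. If $\alpha\le0$, then $0\le s_j\le\xi$, so $|\partial_jf(y)|\le\xi$. If $\alpha>0$, then $s_j=-\alpha$, and the constraints give
$$(n-|S_k|)\,\alpha=\sum_{i\in S_k}s_i\le\xi\sum_{i\in S_k}\beta_i .$$
In both cases $|\partial_jf(y)|\le\bar g_k$.

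Now let $y\in\mathbb R^{S_N}$. Choose $s_j=\xi\beta_j$ on $S_N$, and let $s_j$ be constant elsewhere, with total sum zero. The coordinates outside $S_N$ contribute $O(N^{-2})$ to $|s|^2$. For $j\in S_N$,
$$\xi\beta_jy_j+\tfrac12(y_j-\xi)^2\ge\tfrac{\xi^2}2\big(1-(1-\beta_j)^2\big).$$
With (12), this gives
$$f(y)\ge\frac{\Gamma^2}2-\frac{\xi^2}2\sum_{j\in S_N}\Big((1-\beta_j)^2+\frac{\beta_j^2}\ell\Big)-O(N^{-2})=\frac{\delta^2}2+\varsigma\,(K(\phi_0)+o(1)),$$
where
$$\begin{aligned}K(\phi_0)&=D(0)-\frac12\int_0^1\Big((1-B)^2+\frac{B^2}\ell\Big)D^2\,d\tau\\
&=2\omega_0\Big(\cot\phi_0+\tan\phi_0-\int_{\phi_0}^\omega\Big(\cot^2\phi+\frac{\tan^2\phi}\ell\Big)d\phi\Big)\\
&=\frac{2\omega_0(\omega_0+\tan\phi_0)}{\sin^2\omega}.\end{aligned}$$
The last equality uses $\ell=\tan^2\omega$. Proposition 4.3 and Lemma 4.2 give $\liminf N(\mathcal R_N^{sc}-\Phi^{sc})\ge aK(\phi_0)\sigma^2$. Let $a\to1$ and $\phi_0\to0$. $\square$

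**Remark 6.2.** This method needs neither $\delta$ nor $\sigma$. The constant $\mu K^{sc}$ increases from $2$ to $\pi^2/2$ as $C_f$ goes from $1$ to $\infty$. Choosing $N_\varepsilon=N/2$, and returning $0$ if this would require $\varepsilon\ge1$, gives
$$\mathbb Ef(\hat x)-f^*\le\frac{\delta^2}{2\mu}+4(f(0)-f^*)\exp\Big(-\frac{N-2}{8\sqrt{C_f}}\Big)+\frac{\pi^2\sigma^2}{\mu N}.$$

### 6.2. Perturbed gradient: the optimal linear rate

Let $\ell=C_f-1$. Let $\eta_*$ be the unique root in $(0,\frac12)$ of
$$\ell\eta^2(2-\eta)=1-2\eta,\qquad\text{and set}\qquad\rho_*=\frac{1-2\eta_*}{1-\eta_*^2}.$$
Both depend continuously on $\ell$, and substitution gives
$$1-\rho_*=\frac1{1+\ell\eta_*}=2\eta_*-\eta_*^2\rho_*. \tag{16}$$

**Theorem 6.3.** *If $\sigma=0$, $\delta>0$ and $\Delta>\Phi^{sc}$, then*
$$\lim_{N\to\infty}(\mathcal R_N^{sc}-\Phi^{sc})^{1/N}=\rho_* .$$

**Remark 6.4.** For large condition numbers, $\rho_*=1-\sqrt{2/C_f}+O(1/C_f)$. This is faster than the rate $1-C_f^{-1/2}$ of [LO19, Corollary 6.13], which requires geometrically decaying errors. It is slower than the optimal rate $(1-C_f^{-1/2})^2$ for exact gradients [VFL18, DT22].

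We take $\mu=1$ and prove the two inequalities separately.

*Proof of the upper bound.* Fix $\eta\in(\eta_*,\frac12)$. The inequality $\ell\eta^2(2-\eta)>1-2\eta$ is equivalent to the existence of $h$ with
$$\frac{(1-\eta)^2}{\eta(\eta+\ell)}<h<\frac1{1+\ell\eta}.$$
In Proposition 3.3, take $h_k=h$ and $\eta_k=\eta_{k+1}=\gamma_k=\eta$. Then
$$q_1=\frac1\ell\Big(h(\eta+\ell)-\frac{(1-\eta)^2}\eta\Big)>0 .$$
As $t_{k+1}\to\infty$, we have $q_2\to0$ and $q_3\to h(1-h(1+\ell\eta))>0$. Hence there is $\varepsilon\in(0,1)$ such that (5) holds whenever $B_{k+1}\le\varepsilon(1-1/\kappa)$.

End the run with the schedule of Definition 3.5 for this $\varepsilon$ and $n=1$. Its length $N_1$ does not depend on $N$. Precede it by $N-N_1$ steps with the constant parameters above, that is, with $B_k=(1-h)B_{k+1}$. At the junction, replacing $\eta$ by $1$ can only decrease $E_k$. Iterating (5) and using Lemma 3.2,
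$$\mathbb Ef(x_N)-f^*\le\frac{\delta^2}2+(1-h)^{N-N_1}\frac\Delta\eta .$$
As $\eta\downarrow\eta_*$, the interval for $h$ shrinks to the point $1-\rho_*$, by (16). $\square$

*Proof of the lower bound.* Fix $0<\ell'<\ell$, and let $\eta,\rho$ be the values of $\eta_*,\rho_*$ associated with $\ell'$. Put
$$h=1-\rho,\qquad \zeta=\frac h\rho,\qquad Z=\frac{1-\eta\rho}{1-\eta^2\rho},\qquad A=\sum_{i\ge1}(\zeta+\eta^i)^2\rho^i .$$
By (16), $\eta\zeta=1/\ell'$ and $h=2\eta-\eta^2\rho$. Summing the geometric series,
$$\frac{2\zeta}{1-\eta\rho}-A=\zeta-\frac{\eta^2\rho}{1-\eta^2\rho}=\frac{h-\eta^2\rho}{\rho(1-\eta^2\rho)}=\frac{2Z}{h\ell'}. \tag{17}$$
Choose $\iota>0$ with $Z/\ell'-h\iota/2>Z/\ell$.

Let $v,v_0,v_1,\dots$ be orthonormal vectors in a Hilbert space, and let $X_k=\operatorname{span}(v_0,\dots,v_{k-1})$. For a small $c>0$, independent of $N$, set
$$c_k=c\rho^{k/2},\qquad \alpha_k=\frac{(A+\iota)c_k^2}{2\delta},$$
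$$x^*=\delta v+\zeta\sum_{j\ge0}c_jv_j,\qquad s_k=\alpha_kv-\sum_{j\ge k}\eta^{j-k}c_jv_j .$$
For $i\le k$, direct computation and (17) give
$$\langle s_k-s_{k+1},x^*\rangle=-c_k^2\Big(\frac Z{\ell'}-\frac{h\iota}2\Big),$$
$$\langle s_k-s_{k+1},s_i\rangle=\eta^{k-i}Zc_k^2+h\alpha_k\alpha_i\le c_k^2\,(Z+O(c^2)).$$
So, for $c$ small enough,
$$\langle s_k-s_{k+1},\,x^*+s_i/\ell\rangle\le0\qquad\text{for all }i\le k. \tag{18}$$
Decreasing $c$ if needed, we also have for every $i$
$$\operatorname{dist}(s_i-x^*,X_{i+1})^2=(\delta-\alpha_i)^2+Ac_i^2=\delta^2-\iota c_i^2+\alpha_i^2\le\delta^2. \tag{19}$$

On the finite dimensional space spanned by $X_N$, $x^*$ and $s_0,\dots,s_N$, define
$$f(x)=\frac12|x-x^*|^2+\max_{s\in\operatorname{conv}(0,s_0,\dots,s_N)}\Big(\langle s,x-x^*\rangle-\frac{|s|^2}{2\ell}\Big).$$
This function is $1$-strongly convex and $\kappa$-smooth, and $f-\frac12|\cdot|^2$ is Lipschitz. Moreover $f^*=f(x^*)=0$, and $f(0)=\delta^2/2+O(c^2)\le\Delta$ for small $c$, uniformly in $N$.

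Let $y\in X_k$ with $k<N$, and let $s$ be the maximizer at $y$ over the smaller set $\operatorname{conv}(s_0,\dots,s_k)$. Its optimality condition is
$$\langle s'-s,\ y-x^*-s/\ell\rangle\le0 \tag{20}$$
for $s'\in\{s_0,\dots,s_k\}$. Now let $s'$ be $0$ or some $s_j$ with $j>k$. Summing (18), and using $s_j\to0$ when $s'=0$, gives $\langle s_k-s',x^*+s/\ell\rangle\le0$. Also $s'-s_k$ is orthogonal to $y$. Adding (20) for $s_k$ shows that (20) holds for $s'$. Hence $s$ is the maximizer over the whole set.

Therefore $\nabla f(y)=y+s-x^*$ with $s\in\operatorname{conv}(s_0,\dots,s_k)$. By (19), this vector is within distance $\delta$ of $X_{k+1}$. In an orthonormal basis starting with $v_0,\dots,v_{N-1}$, the sets $S_k=\{1,\dots,k\}$ are thus admissible, the answer being the projection of $\nabla f(y)$ on $X_{k+1}$. By Lemma 4.2,
$$\mathcal R_N^{sc}\ge\tfrac12\operatorname{dist}(x^*,X_N)^2\ge\tfrac12\delta^2+\tfrac12\zeta^2c^2\rho^N .$$
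Subtract the floor, take $N$-th roots, and let $N\to\infty$ and then $\ell'\uparrow\ell$. $\square$

## Appendix A. Proof of Lemma 4.2

We embed $f$ in a large space by a random isometry, and modify it far from the origin so that large queries give no information.

**Step 1: creating some slack.** Write $f=G+\frac\theta2|\cdot|^2$, where we may assume $G(0)=0$. The vector $Y_k(y)=A_k(y)-\theta y\in\mathbb R^{S_{k+1}}$ estimates $\nabla G(y)$.

Replace $G$ and $Y_k$ by $aG$ and $aY_k$, with $0<a<1$. The new function $f$ stays in its class: its minimizers are unchanged if $\theta=0$, and its initial gap does not increase if $\theta=1$. For each of the finitely many sets $S$, the quantity $\inf_{\mathbb R^S}f-f^*$ converges to its original value as $a\to1$. We may therefore assume that $G$ is $a\ell$-smooth and that the bias is at most $a\delta$.

**Step 2: the function.** Let $C>0$ be a Lipschitz constant of $G$. Fix a convex $C^2$ function $\chi$ with $\chi=0$ on $(-\infty,2]$ and $\chi'=1$ on $[3,\infty)$. For large $T$ and $x\in\mathbb R^d$, put
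$$\psi(x)=\sqrt{T^2+4C^2|x|^2},\qquad \mathcal M(q,x)=q+T\chi\Big(\frac{\psi(x)-q}T\Big).$$
For a $d\times n$ matrix $U$ with orthonormal columns, define
$$f_U(x)=\mathcal M(G(U^{\top}x),x)+\tfrac\theta2|x|^2 .$$
The first term is convex, because $\mathcal M$ is a convex, coordinatewise nondecreasing function of $(q,\psi)$. Its gradient is
$$(1-\chi')\,U\nabla G(U^\top x)+\chi'\,\nabla\psi(x).$$
This gradient has Lipschitz constant at most $a\ell+(4+9\|\chi''\|_\infty)C^2/T$, which is at most $\ell$ for large $T$.

We have $f_U(x)\ge f(U^\top x)$. For large $T$, equality holds at $0$ and at $Ux^*$. Fix such a $T$, which is independent of $d$ and $U$. Then $f_U$ belongs to the same class as $f$ and has the same minimum value.

Let $\varrho=3T/C$. If $|x|\ge\varrho$ and $|y|\le|x|$, then $\psi(x)-G(y)\ge3T$. In this region $\chi'=1$, and $\mathcal M(G(y),x)$ does not depend on $y$.

**Step 3: the oracle.** Draw $(S_k)$ independently of the method. At the $k$-th query $x$, let $y$ be the projection of $U^\top x$ on $\mathbb R^{S_k}$. The *ideal answer* is
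$$(1-\chi')\,UY_k(y)+\chi'\,\nabla\psi(x)+\theta x,$$
where $\chi'$ is now evaluated at $(\psi(x)-G(y))/T$. Its conditional variance is at most $\sigma^2$.

Fix $\iota>0$. Call $x$ *good* if $|x|\ge\varrho$ or $|U^\top x-y|\le\iota$, and use the same definition for the output, with $k=N$. In the first case the ideal answer is exact. In the second case its bias is at most
$$a\delta+\big(\ell+3C^2\|\chi''\|_\infty/T\big)\iota,$$
which is at most $\delta$ for small $\iota$. In both cases
$$f_U(x)\ge f(y)-C\iota. \tag{21}$$
The actual oracle gives the ideal answer at good queries and the exact gradient at the others. It satisfies (1) for every $U$.

**Step 4: random embedding.** Choose $U$ uniformly, independently of the sets and of the method. Consider the run in which all answers are ideal. Its $k$-th point depends on $U$ only through the columns indexed by $S_k$.

Condition on these columns, on the sets, and on the randomness of the method. Each remaining column is then uniform on the unit sphere of a subspace of dimension at least $d-n$. By Markov's inequality, the probability that some query or the output is not good is at most
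$$P_d=\frac{(N+1)\,n\varrho^2}{(d-n)\,\iota^2}.$$
Outside this event, the ideal and actual runs coincide, and (21) applies to the output $\hat x$. The gap is always nonnegative, and $\inf_{\mathbb R^{S_N}}f\le f(0)$. Averaging over $U$, we obtain
$$\mathbb E\big[f_U(\hat x)-f^*\big]\ge\mathbb E\Big[\inf_{\mathbb R^{S_N}}f\Big]-f^*-C\iota-P_d\,(f(0)-f^*).$$
The worst case risk of the method is at least this average. Let $d\to\infty$, and then $\iota\to0$. $\square$
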